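# A Converse to No Free Robustness, with the Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Prach and Lampert exhibited classification problems that are trivial to learn accurately but need exponentially many examples to learn robustly. Their proof uses one fixed perturbation, which erases a feature of low magnitude. We prove a converse. Consider any family of binary classification problems with inputs in a countable subset of $\mathbb R^d$, and Euclidean radii $\epsilon<r$. Suppose that $n$ examples suffice for ordinary error $\alpha$ under each fixed randomized perturbation of size $r$, which may depend on the input and its label. Then $Tn$ examples suffice for robust error $\alpha+\sqrt{5C/T}$ at radius $\epsilon$, where $C=d\ln\frac{r^2}{r^2-\epsilon^2}$. No hypothesis class or complexity bound is assumed. For all $d\ge4$ and all $\epsilon<r$, an overhead of order $C$ is necessary, even when a perfectly robust classifier exists. Finally, if the perturbation may depend on the whole dataset, but not on its train/test split, and $r\ge2\epsilon$, then the overhead is independent of the dimension. The results concern the amount of data, and we make no claim of computational efficiency.

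## 1. Introduction

Accurate image classifiers can be fooled by very small changes to their inputs [21]. One explanation for the slow progress on this problem is that robust classifiers need more training data. Schmidt et al. [19] proved a polynomial gap between ordinary and robust sample complexity in a Gaussian model. Prach and Lampert [18] proved an exponential gap in their *No Free Robustness* theorem, and observed that certified accuracy on CIFAR-10 grows roughly with the logarithm of the dataset size.

Prach and Lampert also proposed a mechanism. The data contains predictive features of low magnitude, an attacker can erase them, and what remains is hard to learn. Their lower bound never lets the attacker look at the trained classifier. It is an ordinary lower bound for data in which one coordinate has been set to zero.

This leaves open whether the mechanism is the whole explanation. A real attacker sees the classifier and can exploit every accident of its training set. Conceivably, that alone could make robust learning exponentially harder, on problems where no fixed perturbation does any harm. Recent results show that robustness has no distribution-free cost for classes of bounded VC dimension [9, 12]. They do not settle the question, because the gaps above concern particular families of distributions, which can be far easier to learn than any VC bound suggests.

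We answer the question for arbitrary families of binary problems on a countable input set. Our contribution consists of three insights.

**Insight 1: Every large gap comes from features that a fixed perturbation can erase.** Robust learning at radius $\epsilon$ needs at most $O(1+C)$ times as much data as ordinary learning under the worst fixed perturbation of size $r>\epsilon$, at a small fixed loss in accuracy. Here

$$C=d\ln\frac{r^2}{r^2-\epsilon^2}. \tag{1}$$

For example, suppose that $N$ examples cannot guarantee more than 51% robust accuracy. Then there is one perturbation of size $1.1\epsilon$ under which $N/(10^4d)$ examples cannot guarantee 55% ordinary accuracy.

**Insight 2: Seeing the classifier is worth a factor of order $C$ to the attacker in the worst case.** The bound is attained for every $d\ge4$ and every pair of radii. The overhead is constant when $\epsilon\le r/\sqrt d$, it is linear in $d$ when $\epsilon/r$ is constant, and it diverges logarithmically as $r$ approaches $\epsilon$.

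**Insight 3: Perturbing a whole dataset removes the dimension.** Suppose a dataset is perturbed by up to $2\epsilon$ per input and only then split at random into a training set and a test set. For every learning algorithm there is a second one whose *robust* error at radius $\epsilon$ nearly matches the worst *ordinary* test error of the first in this experiment. It needs only a constant factor more data, on every distribution.

## 2. Background & notation

### 2.1. Error and robust error

Labels lie in $\{\pm1\}$, and $\|\cdot\|$ is the Euclidean norm. Clean inputs lie in a countable set $\mathcal X\subset\mathbb R^d$, such as the set of digital images or $\mathbb Q^d$. No bound depends on $\mathcal X$, and perturbed inputs may lie anywhere in $\mathbb R^d$.

For a classifier $f:\mathbb R^d\to\{\pm1\}$ and a distribution $\mathcal D$, define

$$\operatorname{err}(f,\mathcal D)=\mathbb P_{\mathcal D}\big[f(x)\ne y\big],\qquad \operatorname{err}_\epsilon(f,\mathcal D)=\mathbb P_{\mathcal D}\big[\exists z:\ \|z-x\|\le\epsilon,\ f(z)\ne y\big].$$

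A learner maps a training set to a classifier. It may be randomized, with predictions jointly measurable in its randomness and the test input. The best robust error achievable on a family $\mathcal F$ of distributions with $N$ examples is

$$R_N(\mathcal F,\epsilon)=\inf_{\mathcal L}\ \sup_{\mathcal D\in\mathcal F}\ \mathbb E_{S\sim\mathcal D^N}\operatorname{err}_\epsilon(\mathcal L(S),\mathcal D).$$

### 2.2. Erasers

An *$r$-eraser* $K$ is a Markov kernel that maps a labeled example $(x,y)$ to a random point $z$ with $\|z-x\|\le r$. We write $K\mathcal D$ for the law of $(z,y)$. The eraser is *label-blind* if it ignores $y$. Examples include rounding, adding bounded noise, and removing a coordinate of small magnitude. An eraser sees neither the training set nor the classifier.

The ordinary error under the worst eraser is

$$E_n(\mathcal F,r)=\sup_K\ \inf_{\mathcal A}\ \sup_{\mathcal D\in\mathcal F}\ \mathbb E_{S\sim\mathcal D^n}\operatorname{err}(\mathcal A(S),K\mathcal D).$$

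We write $E_n^{\rm blind}$ when the supremum is restricted to label-blind erasers.

The order of the quantifiers matters. One eraser is fixed for the whole family, and the learner knows it. The learner receives clean examples and may apply $K$ to them itself. A lower bound on $E_n$ therefore also holds when both training and test data are erased.

## 3. Large gaps come from erasable features

An $\epsilon$-eraser is one particular attack, so

$$E_N(\mathcal F,\epsilon)\le R_N(\mathcal F,\epsilon). \tag{2}$$

This inequality is the step that proves No Free Robustness. Our first theorem reverses it.

**Theorem 1 (Converse to No Free Robustness).** *Let $0<\epsilon<r$, let $n,T\ge1$ be integers, and let $C$ be given by (1). For distributions on $\mathcal X\times\{\pm1\}$, the following hold.*

1. *Every family $\mathcal F$ satisfies $R_{Tn}(\mathcal F,\epsilon)\le E_n(\mathcal F,r)+\sqrt{5C/T}$.*
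2. *Every family $\mathcal F$ satisfies $R_{Tn}(\mathcal F,\epsilon)\le 2E^{\rm blind}_n(\mathcal F,r)+\sqrt{5C/T}$.*
3. *For every learner $\mathcal A$ there is a learner $\mathcal L$ such that, for every distribution $\mathcal D$,*

$$\mathbb E_{S\sim\mathcal D^{Tn}}\operatorname{err}_\epsilon(\mathcal L(S),\mathcal D)\ \le\ \sup_{r\text{-erasers }K}\ \mathbb E_{S\sim(K\mathcal D)^n}\operatorname{err}(\mathcal A(S),K\mathcal D)+\sqrt{5C/T}.$$

The quantity $C/2$ is the capacity of $d$ uses of a Gaussian channel with signal power $\epsilon^2$ and noise power $r^2-\epsilon^2$. It appears because we spend the spare radius on noise, which limits the information that an attack can carry. The next lemma provides suitable noise of bounded support. Its proof is in Section A.

**Lemma 1.** *Let $W$ have density proportional to $(1-\|w\|^2)^{2d}$ on the unit ball of $\mathbb R^d$. For $0<t<1$ and $\|e\|\le1$, the laws of $te+(1-t)W$ and $W$ satisfy*

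$$\operatorname{KL}\big(te+(1-t)W\ \big\|\ W\big)\le10\,d\ln\frac1{1-t^2}.$$

*Proof of Theorem 1.* We run multiplicative weights over perturbations, as in [8], with fresh data in each round, and then smooth the result.

**Defining the learner.** Suppose we are given a learner $\mathcal A_K$ on $n$ examples for each $r$-eraser $K$. Split the training set into blocks $S_1,\dots,S_T$ of size $n$. Let $\nu$ be the law of $rW$, and put $\eta=\sqrt{80C/T}$.

In round $k$, let $K_k$ be the eraser that maps $(x,y)$ to $x+v$, where $v$ has density proportional to

$$\exp\Big(\eta\sum_{j<k}\ell_j(x+v,y)\Big)$$

with respect to $\nu$. Then set

$$\ell_k(z,y)=\mathbb P\big[\mathcal A_{K_k}(S_k)(z)\ne y\big],$$

where the probability is over the internal randomness of $\mathcal A_{K_k}$. The blocks take countably many values, so these choices are measurable.

After $T$ rounds, define

$$g(z,y)=\frac1T\sum_{k=1}^T\mathbb E_W\,\ell_k\big(z+(r-\epsilon)W,\,y\big).$$

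Draw a single uniform $U\in[0,1]$, and output the classifier that predicts $+1$ exactly when $g(z,+1)<U$. Since $g(z,+1)+g(z,-1)=1$, the probability over $U$ of a robust error at $(x,y)$ equals

$$\sup_{\|u\|\le\epsilon}g(x+u,y). \tag{3}$$

**Bounding all attacks at once.** Fix the training set and $(x,y)$. Let $p_k(x,y)$ be the mean of $\ell_k(z,y)$ when $z$ is drawn from $K_k(x,y)$, and put

$$Z_k=\mathbb E_{v\sim\nu}\exp\Big(\eta\sum_{j\le k}\ell_j(x+v,y)\Big).$$

The ratio $Z_k/Z_{k-1}$ is the mean of $e^{\eta\ell_k(z,y)}$ under $K_k(x,y)$. Hoeffding's lemma therefore gives $\ln Z_T\le\eta\sum_kp_k(x,y)+T\eta^2/8$.

For $\|u\|\le\epsilon$, Lemma 1 with $t=\epsilon/r$ shows that the law of $u+(r-\epsilon)W$ has divergence at most $10C$ from $\nu$. The variational inequality $\mathbb E_\rho F\le\operatorname{KL}(\rho\|\nu)+\ln\mathbb E_\nu e^F$ then gives $\eta T\,g(x+u,y)\le10C+\ln Z_T$. Hence

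$$\sup_{\|u\|\le\epsilon}g(x+u,y)\le\frac1T\sum_kp_k(x,y)+\frac{10C}{\eta T}+\frac\eta8=\frac1T\sum_kp_k(x,y)+\sqrt{5C/T}.$$

Taking expectations and using (3), we obtain for every $\mathcal D$

$$\mathbb E\operatorname{err}_\epsilon(\mathcal L(S),\mathcal D)\le\frac1T\sum_{k=1}^T\mathbb E\operatorname{err}\big(\mathcal A_{K_k}(S_k),K_k\mathcal D\big)+\sqrt{5C/T}. \tag{4}$$

Conditionally on the earlier blocks, $K_k$ is a fixed eraser and $S_k\sim\mathcal D^n$.

**Proof of statement 1.** Choose each $\mathcal A_K$ to have expected error at most $E_n(\mathcal F,r)+\zeta$ on $K\mathcal D$ for all $\mathcal D\in\mathcal F$. Apply (4) and let $\zeta\to0$.

**Proof of statement 2.** Given $K$, the eraser $K'(x)=\frac12K(x,+1)+\frac12K(x,-1)$ is label-blind. Every classifier satisfies $\operatorname{err}(f,K\mathcal D)\le2\operatorname{err}(f,K'\mathcal D)$. Choose $\mathcal A_K$ nearly optimal for $K'$ and apply (4).

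**Proof of statement 3.** Let $\mathcal A_K$ apply $K$ independently to its training examples and then run $\mathcal A$. Apply (4). ∎

For $r=1.1\epsilon$ and $T=10^4d$ we have $\sqrt{5C/T}<0.03$, which gives the example in Insight 1. Theorem 1 also holds verbatim for the $L_\infty$ norm: take independent noise coordinates and apply Lemma 1 with $d=1$ to each.

The overhead depends only logarithmically on the difference between the radii. At most radii, the difference can therefore be dropped. Let $n_{\rm rob}(\epsilon,\alpha)$ and $n_{\rm er}(\epsilon,\alpha)$ be the least $n\ge1$ with $R_n(\mathcal F,\epsilon)\le\alpha$ and $E_n(\mathcal F,\epsilon)\le\alpha$, respectively.

**Corollary 1.** *Let $\alpha,\beta,\delta\in(0,1)$ and suppose $n_{\rm er}(2\epsilon_0,\alpha)\le M<\infty$. Draw $\epsilon$ log-uniformly from $[\epsilon_0,2\epsilon_0]$. With probability at least $1-\beta$,*

$$n_{\rm er}(\epsilon,\alpha+\delta)\ \le\ n_{\rm rob}(\epsilon,\alpha+\delta)\ \le\ 2\left\lceil\frac{5d}{\delta^2}\ln\frac{2\log_2(2M)}{\beta}\right\rceil n_{\rm er}(\epsilon,\alpha).$$

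The proof is in Section B. For fixed $\beta,\delta$ and $M\le\exp(\operatorname{poly}(d))$, the factor is $O(d\log d)$.

**Linear erasers do not suffice.** The experiments in [18] remove features by linear projections. Such experiments can miss an exponential gap. Let $\epsilon<r<\frac12$, draw $c$ uniformly from $\{\pm1\}^d$, and put $y=\phi(c)$ and $x=c+\epsilon ye_1$, where $\phi$ is an arbitrary unknown function. Rounding $x$ to $c$ is an $\epsilon$-eraser, so robust learning needs $\Omega(2^d)$ examples, as in [18].

Now suppose an affine map $x\mapsto x+Bx+b$ moves every possible input by at most $r$. The convex hull of these inputs contains the unit ball, so $\|B\|\le r<1$. The map is invertible, and the label can still be read off without any training data.

## 4. The overhead is optimal

We next show that the factor $C$ is needed. This remains true when a robust classifier exists, and when the ordinary learner sees only erased data and is not told the eraser.

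**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $d\ge4$, $0<\epsilon<r$ and $n\ge100$, there is a family $\mathcal F$ of binary problems on a finite subset of $\mathbb R^d$ such that:*

1. *Each $\mathcal D\in\mathcal F$ admits a classifier with zero robust error at radius $r$.*
2. *One learner has expected error at most 1% on $K\mathcal D$, given $n$ examples from $K\mathcal D$, for all $\mathcal D\in\mathcal F$ and all $r$-erasers $K$.*
3. *$R_N(\mathcal F,\epsilon)\ge49\%$ for all $N\le cCn$.*

*Proof.* Put $t=\epsilon/r$ and $v=\lfloor n/100\rfloor\ge n/200$. We use two constructions, depending on $t$. In both, a distribution is the uniform mixture of $v$ copies of a basic problem, each with its own parameters. The copies are translated so far apart that an erased input still identifies its copy.

### 4.1. The case $t^2<0.99$

**Defining $\mathcal F$.** Let $m=d-1$ and $\gamma=200r$. The parameter of a copy is an orthonormal basis $\theta,q_1,\dots,q_m$. Set

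$$u_j=\gamma(\theta+\sqrt m\,q_j),\qquad\text{so that}\qquad\langle u_i,u_j\rangle=\gamma^2\big(1+m\,\mathbf 1[i=j]\big).$$

To sample from the copy, draw $j\in[m]$ and $y\in\{\pm1\}$ independently and uniformly. The input is $yu_j$, rounded to a fixed grid that moves it by at most $\epsilon/2$.

**Proof of statement 1.** In each copy, $\operatorname{sign}\langle\theta,x\rangle$ has margin at least $\gamma-\epsilon/2>r$.

**Proof of statement 2.** For a test input $z$, the learner takes the first training example $(z',y')$ from the same copy and predicts $y'\operatorname{sign}\langle z',z\rangle$. Such an example is missing with probability at most $e^{-100}$.

Otherwise write $z'=y'(u_i+\xi')$ and $z=y(u_j+\xi)$, where $\|\xi\|,\|\xi'\|\le2r$. The pairs $(i,\xi')$ and $(j,\xi)$ are independent, and

$$yy'\langle z',z\rangle\ge\gamma^2-|\langle u_i,\xi\rangle|-|\langle\xi',u_j\rangle|-4r^2.$$

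The Gram matrix of the $u_j$ has largest eigenvalue $2m\gamma^2$, so $\mathbb E\,u_iu_i^\top$ has norm $2\gamma^2$. Both inner products on the right therefore have second moment at most $8\gamma^2r^2$. By Chebyshev's inequality, both are below $\gamma^2/3$ in absolute value, except with probability $144r^2/\gamma^2=0.0036$. In that case the prediction is correct.

**Proof of statement 3.** Draw the bases independently from Haar measure. Condition on the indices, labels and unrounded inputs of the training set, and on the copy and index $j$ of the test example. Let $I$ be the set of training indices seen in this copy, and let $k=|I|$.

If $j\notin I$, the projection of $u_j$ onto the span of $\{u_i:i\in I\}$ is

$$a=\frac1{m+k}\sum_{i\in I}u_i,\qquad\|a\|^2=\frac{k\gamma^2}{m+k}.$$

Put $w=u_j-a$. The orthogonal map that fixes this span and negates its complement preserves the conditional law of the basis. Thus $w$ is conditionally symmetric, and $yw$ is independent of $y$.

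If also $k\le m\epsilon^2/(4\gamma^2)$, then $\|a\|\le\epsilon/2$. The attacker can then move the test input to $yw$, where the learned classifier errs with probability $\frac12$.

Since $\mathbb Ek\le N/v$, one of the two conditions fails with probability at most

$$\frac N{vm}+\frac{4\gamma^2N}{vm\epsilon^2}\le\frac{160001\,N}{vmt^2}.$$

For $t^2<0.99$ we have $C\le5dt^2\le7mt^2$. The failure probability is therefore at most $1/50$ when $N\le cCn$ and $c$ is small enough. The average robust error is then at least 49%.

### 4.2. The case $t^2\ge0.99$

**Defining $\mathcal F$.** Put $\tau=1-t^2\le\frac1{100}$ and $h=\lfloor d/2\rfloor$. We need many points on the sphere of radius $\sqrt2\epsilon$ in $\mathbb R^h$ that are more than $4\sqrt{r^2-\epsilon^2}$ apart. On the unit sphere, this separation is

$$s=\sqrt{8\tau/(1-\tau)}\le\tau^{1/4}.$$

By volume comparison, the unit ball of $\mathbb R^{h-1}$ contains at least $s^{-(h-1)}$ points that are more than $s$ apart. Lifting them to a hemisphere does not decrease distances. Since $h-1\ge d/5$, we obtain at least $\tau^{-d/20}=e^{C/20}$ points. Let $m=\lceil C/20\rceil$, and let $\psi$ be an injection from $\mathbb F_2^{m-1}$ into this set.

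A copy has $m$ sites $o_1,\dots,o_m$, again very far apart. Its parameters are bits $b_i$ and $a_{ij}$, for $i\ne j$, subject to

$$a_{ij}+a_{ji}=b_ib_j\pmod2. \tag{5}$$

Write $a_i=(a_{ij})_{j\ne i}$. The copy is uniform on $m$ examples, one at each site. Using the first $2h$ coordinates, the example at site $i$ is

$$\big(o_i+(\psi(a_i),0),\ +1\big)\ \text{ if }b_i=1,\qquad\big(o_i+(0,\psi(a_i)),\ -1\big)\ \text{ if }b_i=0.$$

We call all points of these two forms *candidates*. At a given site, every positive candidate is at distance exactly $2\epsilon$ from every negative candidate.

**Proof of statement 1.** Predict the label of the example at the nearest site.

**Proof of statement 2.** Each $\mathcal D\in\mathcal F$ defines a partial classifier, which labels the $r$-ball around each support point with that point's label. Every $K\mathcal D$ is consistent with it. We claim that this class of partial classifiers has VC dimension at most $v$. It suffices to show that two points in the same copy cannot be shattered.

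Two points at the same site cannot receive different labels. Suppose that two points at sites $i\ne j$ are shattered. Each is within $r$ of a positive and a negative candidate. By the parallelogram law, it is within $\sqrt{r^2-\epsilon^2}$ of their midpoint. Replacing either candidate moves the midpoint by more than $2\sqrt{r^2-\epsilon^2}$, so both candidates are unique.

Denote the corresponding bit vectors by $a_i^0,a_i^1$ and $a_j^0,a_j^1$. Shattering and (5) give

$$a_{ij}^b+a_{ji}^{b'}=bb'\pmod2\qquad\text{for all }b,b'\in\{0,1\}.$$

The sum of these four equations is $0=1$, which proves the claim.

We now use the one-inclusion theorem [10], in its form for partial classifiers [1]. For a class of VC dimension at most $v$, it gives a learner with the following guarantee. If any $n+1$ examples consistent with a member of the class are put in random order, the learner trained on the first $n$ errs on the last with probability at most $v/(n+1)$. This is below 1%.

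**Proof of statement 3.** Choose the parameters uniformly subject to (5). Consider the map that flips $b_i$ and replaces each $a_{ij}$ by $a_{ij}+b_j$. It is an involution, it preserves (5), and it leaves all other sites unchanged. It replaces the example at site $i$ by one of opposite label at distance $2\epsilon$, and no classifier is robustly correct on both.

The average robust error at a site absent from the training set is therefore at least $\frac12$. Overall it is at least $\frac12\big(1-\frac N{vm}\big)$. This is at least 49% for $N\le vm/50$, and $vm\ge Cn/4000$. ∎

Every $\epsilon$-eraser is an $r$-eraser, and $C\to\infty$ as $r\downarrow\epsilon$. So for $d\ge4$, no overhead depending only on $d$ and $n$ works at $r=\epsilon$.

## 5. Perturbing a whole dataset removes the dimension

In Section 4.1, erasers are harmless because they treat examples independently. We now let the perturbation of one example depend on the others. It is still chosen before the training set is drawn from the dataset.

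Let $\mathcal A$ be a learner on $n$ examples, and let $Z$ be a labeled dataset of size $N>n$. Write $\operatorname{val}(\mathcal A,Z)$ for the expected error of $\mathcal A$ when it is trained on a uniformly random ordered $n$-subset of $Z$ and tested on the rest. Put

$$\operatorname{val}_r(\mathcal A,S)=\sup_Z\operatorname{val}(\mathcal A,Z),$$

where $Z$ ranges over the datasets obtained from $S$ by moving each input by at most $r$ and keeping its label. Define

$$C'=\begin{cases}C&\text{if }\epsilon<r\le\sqrt2\epsilon,\\ d\ln(4\epsilon^2/r^2)&\text{if }\sqrt2\epsilon<r<2\epsilon,\\ 0&\text{if }r\ge2\epsilon.\end{cases}$$

**Theorem 3.** *Let $0<\epsilon<r$, let $n,T\ge1$ be integers, and put $N=(T+1)n$. For every learner $\mathcal A$ on $n$ examples there is a learner $\mathcal L$ on $N-1$ examples such that, for every distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$,*

$$\mathbb E_{S\sim\mathcal D^{N-1}}\operatorname{err}_\epsilon(\mathcal L(S),\mathcal D)\ \le\ \mathbb E_{S\sim\mathcal D^N}\operatorname{val}_r(\mathcal A,S)+\sqrt{\frac{2+10C'}T}.$$

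*For $r\ge2\epsilon$ this holds in every norm.*

**Proof sketch.** By minimax duality, it suffices to treat a fixed prior on datasets. The best robust error at one position is the weight of a matching between nearby examples of opposite labels. We visit each position once and resample its example along this matching, using a fair coin. This preserves the prior. We then perturb the resulting inputs so that each example reveals only $O(1+C')$ nats about the coins. A training set of size $n$ says little about most of the $N$ coins, so $\mathcal A$ errs almost as often as the best robust learner. The full proof is in Section C.

Section 4.1 shows that the dependence on the whole dataset is essential for a dimension-free bound. The learner of Section 4.2 has $\operatorname{val}_r\le1\%$, so the term $C'$ is needed when $d\ge4$ and $\epsilon^2\ge0.99r^2$. We do not claim that $C'$ is optimal for the remaining radii below $2\epsilon$.

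## 6. Related work

The closest work on **robust generalization** is [18], whose lower bound is an instance of (2). Schmidt et al. [19] obtain a gap of order $\sqrt d$, up to a logarithm, for $L_\infty$ attacks. Their one-example learner is the one we use in Section 4.1. Bhattacharjee et al. [5] obtain a gap of order $d$ for linear classification of separated data. These results exhibit particular gaps, whereas Theorem 1 constrains all of them. The idea that **non-robust features** cause adversarial examples is due to Ilyas et al. [11]. Theorems 1 and 2 quantify how much of the data requirement erasable features can leave unexplained.

Much is known about **robust learning of VC classes**. Montasser, Hanneke and Srebro proved that they are robustly learnable [13]. Montasser [12] and Hanneke and Shaeiri [9] recently obtained the classical rates. The black-box reduction of [14] starts from a distribution-free PAC learner and has bounds in terms of VC and dual VC dimensions. Our bounds need a larger radius, but involve no such dimension and hold distribution by distribution. They do not replace the results for VC classes at equal radii.

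The comparison of two radii follows the model of **learning with tolerance** of Ashtiani, Pathak and Urner [2]. For VC classes, they give a smoothing learner with exponential dependence on $d$. They also give a compression learner with an overhead of roughly $d\log\frac r{r-\epsilon}$. For large $r/\epsilon$ the latter is of order $d\epsilon/r$, whereas $C$ is of order $d\epsilon^2/r^2$. A doubled radius also appears in the transductive guarantees of [15]. Blanc and Valiant [6] compare adversaries who corrupt a sample with adversaries who corrupt its distribution, a distinction similar to that between Sections 5 and 3.

Several **proof techniques** come from earlier work. Multiplicative weights over finitely many perturbations is due to Feige, Mansour and Schapire [8], see also [3], and randomized smoothing is analyzed in [7]. The game in Section C is a version of the global one-inclusion graph [16]. Its matching step is the transport duality of [4], and its final step resembles information-theoretic generalization bounds [20]. Relation (5) is the Popescu–Rohrlich correlation [17], and the two orthogonal spheres are Lenz's classical configuration.

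## 7. Conclusion

For binary problems on a countable input set, the mechanism behind No Free Robustness accounts for every superpolynomial gap between ordinary and robust learning. If robust learning needs a very large amount of data, then so does ordinary learning under one fixed perturbation of slightly larger radius. In Euclidean space of dimension at least four, the worst-case ratio between the two requirements at fixed accuracy has order $1+d\ln\frac{r^2}{r^2-\epsilon^2}$. It becomes a constant when a whole dataset may be perturbed at twice the radius.

Our learners need not be efficient, and the erasers may have to be nonlinear. Finding good erasers for image data would make it possible to test how much of the observed robust scaling behavior is unavoidable.

# Supplementary Material

## A. Proof of Lemma 1

Put $A=1-\|W\|^2$, $B=1+\|W\|^2$ and $G=B/A=2/A-1$. A change of variables gives

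$$\operatorname{KL}=-d\ln(1-t)+2d\,\mathbb E\ln\frac{A}{1-\|te+(1-t)W\|^2}.$$

Since $\|e\|\le1$,

$$1-\|te+(1-t)W\|^2\ge(1-t)\big(A+tB-2t\langle W,e\rangle\big).$$

The last factor is positive because $2|\langle W,e\rangle|\le B$. For the same reason, the product of its values at $W$ and $-W$ satisfies

$$(A+tB)^2-4t^2\langle W,e\rangle^2\ge A^2(1+2tG).$$

Using the symmetry of $W$ and $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, we get

$$\operatorname{KL}\le-3d\ln(1-t)-d\,\mathbb E\ln(1+2tG)\le-3d\ln(1-t)-2dt\,\mathbb EG+2dt^2\,\mathbb EG^2.$$

The variable $A$ has the law $\operatorname{Beta}(2d+1,d/2)$. Therefore

$$\mathbb EA^{-1}=\frac54,\qquad\mathbb EA^{-2}=\frac54\cdot\frac{5d/2-1}{2d-1}\le\frac{15}8.$$

It follows that $\mathbb EG=\frac32$ and $\mathbb EG^2\le\frac72$, so

$$\operatorname{KL}\le3d\big(-\ln(1-t)-t\big)+7dt^2.$$

Both $-\ln(1-t)-t$ and $t^2$ are at most $-\ln(1-t^2)$. ∎

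## B. Proof of Corollary 1

The left inequality is (2). For the right one, let $\varphi(s)=\log_2n_{\rm er}(2^s\epsilon_0,\alpha)$. This is a nondecreasing function from $[0,1]$ to $[0,\log_2M]$. With $h=\beta/\log_2(2M)$ we have

$$\int_0^{1-h}\big(\varphi(s+h)-\varphi(s)\big)\,ds\le h\log_2M.$$

Outside a set of measure $h+h\log_2M=\beta$, we thus have $s\le1-h$ and $\varphi(s+h)\le\varphi(s)+1$.

For such $s$, take $\epsilon=2^s\epsilon_0$ and $r=2^h\epsilon$. Then $n_{\rm er}(r,\alpha)\le2n_{\rm er}(\epsilon,\alpha)$. Also $1-4^{-h}\ge h/2$, so $C\le d\ln(2/h)$. Apply statement 1 of Theorem 1 with $T=\lceil5d\delta^{-2}\ln(2/h)\rceil$. ∎

## C. Proof of Theorem 3

We first show how to find a point close to both $0$ and a given vector $u$ while revealing little about $u$.

**Lemma 2.** *Let $r>\epsilon$. There are probability measures $\nu$ and $\rho_u$, for $\|u\|\le2\epsilon$, such that $\rho_u$ is supported on points within distance $r$ of both $0$ and $u$, and $\operatorname{KL}(\rho_u\|\nu)\le20C'+2\ln2$.*

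*Proof.* For $r\ge2\epsilon$, take the point mass at $0$ for all of them. This works in every norm. Otherwise set

$$(s,t)=\begin{cases}(r,\ \epsilon/r)&\text{if }r\le\sqrt2\epsilon,\\ \big(\sqrt{4\epsilon^2-r^2},\ \sqrt{1-r^2/(4\epsilon^2)}\big)&\text{if }r>\sqrt2\epsilon.\end{cases}$$

In both cases $s\le r$, $s^2-4\epsilon st+4\epsilon^2=r^2$ and $C'=-d\ln(1-t^2)$.

Let $\nu$ be the law of $sW/\|W\|$. Write $u=\|u\|e$ with $e$ a unit vector, and let $\rho_u$ be $\nu$ conditioned on the cap $\{w:\langle w,e\rangle\ge st\}$. Every point of this cap is within $r$ of both $0$ and $2\epsilon e$. By convexity it is within $r$ of $u$.

The cap has measure at least $p=\mathbb P[\langle W,e\rangle\ge t]$. The halfspace $\{w:\langle w,e\rangle\ge t\}$ has probability $\frac12$ under the law of $te+(1-t)W$. Lemma 1 and the data processing inequality give $\frac12\ln\frac1p-\ln2\le10C'$. Hence $\operatorname{KL}(\rho_u\|\nu)\le\ln\frac1p\le20C'+2\ln2$. ∎

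We now prove the theorem. Write $\Delta=\sqrt{(2+10C')/T}$.

**A game on datasets.** Two examples *conflict* if their labels differ and their inputs are at distance at most $2\epsilon$. A conflict-free set of examples can be classified robustly: predict $+1$ exactly on the $\epsilon$-balls around its positive inputs.

A *strategy* $\omega$ assigns a conflict-free subset of $\mathcal X\times\{\pm1\}$ to each index $i\in[N]$ and each tuple of $N-1$ examples. For a dataset $S$ of size $N$, let $S_{-i}$ omit the $i$-th entry, and put

$$\operatorname{loss}(\omega,S)=\frac1N\,\#\{i:S_i\notin\omega(i,S_{-i})\}.$$

It suffices to find a random strategy such that

$$\mathbb E_\omega\operatorname{loss}(\omega,S)\le\operatorname{val}_r(\mathcal A,S)+\Delta\quad\text{for every }S. \tag{6}$$

Indeed, $\mathcal L$ can draw $\omega$ and a uniform index $i$, use its training set as $S_{-i}$, and classify $\omega(i,S_{-i})$ robustly. Its expected robust error is at most the mean of the left side of (6) over $S\sim\mathcal D^N$.

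We will show that every finitely supported prior $\mu$ on datasets admits a strategy with

$$\mathbb E_\mu\operatorname{loss}(\omega,S)\le\mathbb E_\mu\operatorname{val}_r(\mathcal A,S)+\Delta. \tag{7}$$

The finite minimax theorem then gives (6) on any finite collection of datasets. Strategies form a closed subset of a countable product of two-point spaces, and each loss depends on finitely many coordinates. Random strategies therefore form a weakly compact set on which each constraint in (6) is closed. So one random strategy satisfies all the constraints.

**Choosing a strategy for $\mu$.** Fix $i$ and a value of $S_{-i}$ of positive probability. Let $q$ be the conditional law of $S_i$. The conflict graph on the support of $q$ is bipartite. By max-flow min-cut, there are edge weights $w_p\ge0$ with

$$\sum_{p\ni a}w_p\le q(a)\quad\text{for every vertex }a,$$

and a vertex cover of $q$-mass $\sum_pw_p$. Let $\omega(i,S_{-i})$ be the support of $q$ with this cover removed. For all other values of $S_{-i}$, use the empty set.

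Let $m_i$ be the mean of $\sum_pw_p$ over $S_{-i}$. Then

$$\mathbb E_\mu\operatorname{loss}(\omega,S)=\frac1N\sum_im_i. \tag{8}$$

**Resampling the dataset.** Draw $S^0\sim\mu$, with inputs $x_1,\dots,x_N$. For $i=1,\dots,N$, obtain $S^i$ from $S^{i-1}$ as follows, using the law $q$ and weights $w$ that belong to $S^{i-1}_{-i}$.

1. Let $a$ be the current $i$-th entry. Propose each edge $p\ni a$ with probability $w_p/q(a)$, and propose nothing with the remaining probability.
2. Toss an independent fair coin $b_i\in\{\pm1\}$.
3. If an edge was proposed, set the $i$-th entry to its endpoint with label $b_i$.

Suppose $S^{i-1}\sim\mu$. Given the other entries, edge $p$ is proposed with total probability $2w_p$. The new entry therefore equals $a$ with probability

$$q(a)-\sum_{p\ni a}w_p+\sum_{p\ni a}\tfrac12\cdot2w_p=q(a).$$

By induction, every $S^i$ has law $\mu$, and step $i$ proposes an edge with probability $2m_i$.

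Let $H$ record $S^0$ and all proposals and coins. Let $H_i$ record everything up to and including the proposal of step $i$, but not $b_i$. Thus $b_i$ is independent of $H_i$.

**Perturbing the result.** If step $i$ proposed an edge, the inputs of its endpoints are $x_i$ and $x_i+u_i$ for some $\|u_i\|\le2\epsilon$. Otherwise put $u_i=0$. Given $H$, draw $z_i-x_i$ from $\rho_{u_i}$, independently for all $i$.

Let $y_i'$ be the labels of $S^N$, and put $Z=(z_i,y_i')_{i\le N}$. By Lemma 2, each $z_i$ is within $r$ of the $i$-th input of $S^N$. Since $S^N\sim\mu$,

$$\mathbb E\operatorname{val}(\mathcal A,Z)\le\mathbb E_\mu\operatorname{val}_r(\mathcal A,S). \tag{9}$$

**Bounding the information in the training set.** Fix an ordered set $J$ of $n$ training indices, and let $V=(z_j,y_j')_{j\in J}$. Compare the law of $V$ given $H$ with the product law in which $z_j-x_j\sim\nu$ and the labels are uniform. This reference law depends only on $S^0$. Lemma 2, with an extra $\ln2$ for each label, gives

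$$I(V;H\mid S^0)\le n(20C'+3\ln2).$$

Put $I_i=I(V;b_i\mid H_i)$. By the chain rule,

$$\sum_iI_i\le n(20C'+3\ln2). \tag{10}$$

Fix $i\notin J$, and consider the event that step $i$ proposed an edge and $\mathcal A(V)(z_i)\ne b_i$. On this event $y_i'=b_i$, so $\mathcal A$ errs on example $i$. The law of $z_i$ given $(H,V)$ depends only on $H_i$. Hence the event would have probability exactly $m_i$ if $b_i$ were independent of $(H_i,V)$.

The divergence of the actual law of $(H_i,V,b_i)$ from that product law is $I_i$. Pinsker's inequality gives

$$\mathbb P\big[\mathcal A(V)(z_i)\ne y_i'\big]\ge m_i-\sqrt{I_i/2}.$$

Average over the $Tn$ indices outside $J$, apply Jensen's inequality and (10), and then average over $J$. This yields

$$\mathbb E\operatorname{val}(\mathcal A,Z)\ge\frac1N\sum_im_i-\sqrt{\frac{20C'+3\ln2}{2T}}\ge\frac1N\sum_im_i-\Delta.$$

Together with (8) and (9), this proves (7). The Euclidean norm was used only in Lemma 2, and only for $r<2\epsilon$. ∎
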